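# Linearizing Trees and Cost Functions: Lower Bounds for All Finite-Alphabet Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urbat and Schröder learn a language recognized by a monad algebra by pulling it back along an encoding of the free algebra and learning an automaton for the result. We study the size of that automaton when it reads words over a finite alphabet. Our lower bounds hold for every surjective encoding, computable or not. For trees with an operation of arity at least two, some language with an $n$-state deterministic tree automaton requires word automata with $2^{\Omega(n)}$ states, even nondeterministic ones. For regular cost functions over at least three letters, deterministic word automata require $2^{n^{\Omega(1)}}$ states, where $n$ is the size of the recognizing algebra. A doubly exponential blow-up can be achieved in both cases. For trees it is necessary infinitely often, unless exponential time can be simulated in polynomial space with subexponential advice. We also show that free Wilke algebras on at least two letters have no full automata presentation over a finite alphabet.

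## 1 Introduction

A convenient way to learn a language of structured objects is to describe the objects by words and run a learner for word automata. For instance, ultimately periodic words can be described by lassos. Urbat and Schröder [16] turn this idea into a general method. An *automata presentation* of a free monad algebra $TI$ yields a *linearization* of every recognizable language $L\subseteq TI$. If the presentation is by word automata, their generalized $\mathsf L^*$ algorithm learns the linearization.

For semigroups, the method works over a finite alphabet with essentially no loss in size. For Wilke algebras, a finite alphabet gives a *weak* presentation, but the full presentation in [16], which also recovers the syntactic algebra, uses infinitely many letters. For cost functions, the presentation spelled out there is by tree automata, which generalized $\mathsf L^*$ does not cover. One may ask whether better encodings would remove these restrictions.

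We show that they would not. Call any surjection $e\colon\Sigma^*\to TI$ with $\Sigma$ finite an *encoding*. Its *blow-up* is the number of states needed to accept $e^{-1}[L]$ when $L$ is recognized by an algebra with $n$ elements. Our results are as follows.

1. Every encoding of trees with an operation of arity at least two has blow-up $2^{\Omega(n)}$, even for nondeterministic automata (Theorem 5.1).
2. Every encoding of the free stabilization algebra on at least three letters has blow-up $2^{\Omega(n^{1/15})}$ for deterministic automata (Theorem 5.2).
3. Both admit encodings with doubly exponential blow-up (Theorem 3.3). For trees, two exponentials are needed infinitely often under a nonuniform version of $\mathsf{EXPTIME}\ne\mathsf{PSPACE}$ (Theorem 5.4).
4. No finite alphabet gives a full presentation of the free Wilke algebra on at least two letters (Theorem 5.5).

The difficulty in (1) and (2) is that a letter need not correspond to any part of the encoded object. It may copy, erase or rearrange what came before, or announce what an automaton is going to compute. The encoding in (3) consists entirely of such announcements. Our main technical result (Theorem 4.4) shows that an encoding with small blow-up would nevertheless have to produce most leaves of a typical tree in some order. It then derives a contradiction from that order.

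**Related work.** Presentations by unary operations go back to Urbat, Adámek, Chen and Milius [15], who allow infinitely many operations. The finitely determined syntactic congruences of Clark et al. [5] involve finitely many terms, but with arbitrary parameters.

Limits of finite automata on the standard serializations of trees were studied by Segoufin and Vianu [12] and by Barloy, Murlak and Paperman [1]. Huschenbett [10] gives a regularity-preserving encoding of trees with boundedly many nodes per level. The closest lower bounds we know are those for decision diagrams that exploit the gap between treewidth and pathwidth, such as Razgon's [11]. There the device reads the input variables themselves, in an order of its choice. We are not aware of an earlier superpolynomial bound for arbitrary encodings.

Several of our tools are borrowed. We use an energy argument in the style of the regularity lemma [14] and a greedy partition into structured pieces, as in lifting theorems [9]. We also use the fact that a small cut in a binary tree cannot separate almost exactly one third of the leaves, which belongs to the isoperimetry of trees (cf. [2]).

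## 2 Preliminaries

**Recognition.** Throughout, $I$ is a nonempty finite set. Let $\mathbf T$ be a monad on $\mathbf{Set}$ or $\mathbf{Pos}$ given by a finite signature and (in)equations. A language $L\subseteq TI$ is *$n$-recognizable* if $L=h^{-1}[P]$ for a homomorphism $h$ into a $\mathbf T$-algebra with at most $n$ elements. In the ordered case $P$ must be an up-set. For the algebra $T_\Gamma I$ of $\Gamma$-trees, this means acceptance by a deterministic bottom-up automaton with at most $n$ states.

**Automata presentations.** We need [16, Definition 5.7] only for (sorted) $\Sigma$-automata. A *weak presentation over $\Sigma$* is a $\Sigma$-indexed family of unary maps on $TI$, or between its sorts, that generates $TI$ from $I$ and preserves all congruences of finite index. The maps need not be definable by terms. In the unordered case, the presentation is *full* if, in addition, every equivalence relation that is preserved by the maps and contains a congruence of finite index is itself a congruence.

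**Stabilization monoids.** A *stabilization monoid* [6] is a finite ordered monoid with a monotone map $x\mapsto x^\sharp$ from idempotents to idempotents such that
$$1^\sharp=1,\qquad (x^\sharp)^\sharp=x^\sharp\le x,\qquad (st)^\sharp=s(ts)^\sharp t,$$
the last whenever $st$ and $ts$ are idempotent. It becomes a *stabilization algebra* [7] if $x^\omega$ is read as the idempotent power of $x$, and $x^\sharp$ as $(x^\omega)^\sharp$. We write $T_SI$ for the free stabilization algebra. Its recognizable languages represent the regular cost functions.

**Standard facts.** We use three results.

* *Fooling sets* [3]. Suppose that $u_iv_i\in K$ for $i=1,\dots,r$, and that for $i\neq i'$ at least one of $u_iv_{i'}$ and $u_{i'}v_i$ is not in $K$. Then every NFA for $K$ has at least $r$ states.
* *Menger's theorem.* If a graph has no $m$ vertex-disjoint paths between two vertex sets, then some set of fewer than $m$ vertices meets all such paths. Paths may consist of a single vertex.
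* *Hoeffding's bound.* A uniformly random string of $r$ bits differs from a given one in at most $r/4$ places with probability at most $\exp(-r/8)$.

## 3 Encodings

**Definition 3.1 (Encoding).** An *encoding* of $TI$ is a surjection $e\colon\Sigma^*\to TI$ with $\Sigma$ finite. Its *blow-up* $D_e(n)\in\mathbb N\cup\{\infty\}$ is the least number of states that suffices for a DFA accepting $e^{-1}[L]$, for every $n$-recognizable $L$. We define $N_e(n)\le D_e(n)$ in the same way using NFAs.

**Example 3.2.**

1. A weak presentation over a finite alphabet $\Sigma$ gives a surjection $I\Sigma^*\to TI$. Extend it to $(I+\Sigma)^*$ by a default value. The transitions descend to every finite quotient algebra, so $D_e(n)\le n+2$. This is the linearization of [16].
2. More generally, a finite control may update $k$ registers holding elements of $TI$ by applying terms to them. If the resulting map is onto, it is an encoding with $D_e(n)=O(n^k)$.
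3. Bracket notation for binary trees, with a default value for ill-formed words, has infinite blow-up.

In view of (3), it is not obvious that trees admit any encoding with finite blow-up. They do.

**Theorem 3.3.** *If $\mathbf T$ is given by a finite signature and (in)equations, then $TI$ has an encoding over $\{0,1\}$ with $D_e(n)\le 2^{2^{n^{O(1)}}}$.*

*Proof sketch.* A word announces the behaviour of a tree in all algebras of size $1$, then of size $2$, and so on. This is a quantitative form of the usual proof that nonempty compact metric spaces are continuous images of the Cantor space. ∎

Complete proofs of all results are given in the appendix.

## 4 A Generic Lower Bound

We first isolate the structure that trees and cost functions have in common.

**Notation 4.1.** For $m\ge1$ put $d=64m$, $J=\{0,1\}^d$ and $N=|J|$. The elements of $J$ are called *addresses*. We identify them with the leaves of the complete binary tree of depth $d$.

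**Definition 4.2 (Pairing).** A *pairing* $\pi$ is a list $(j_1,k_1),\dots,(j_m,k_m)$ of $2m$ distinct addresses, its *endpoints*, such that the $m$ tree paths from $j_i$ to $k_i$ are vertex-disjoint. A vector $y\in\{0,1\}^J$ *respects* $\pi$ if $y_{j_i}=y_{k_i}$ for all $i$.

**Definition 4.3 (Test family).** A *test family of order $m$* on a set $X$ consists of elements $x_y\in X$ for $y\in\{0,1\}^J$, maps $g_j\colon X\to\{0,1\}$ for $j\in J$, and a set $L_\pi\subseteq X$ for each pairing $\pi$, such that:

1. $g_j(x_y)=y_j$;
2. if $y$ respects $\pi$, then $x_y\in L_\pi$;
3. if $x\in L_\pi$, then $g_{j_i}(x)=g_{k_i}(x)$ for all $i$.

Its *tests* are the sets $g_j^{-1}[0]$, $g_j^{-1}[1]$ and $L_\pi$.

Condition (3) concerns all elements of $X$. This matters because we have no control over the element encoded by a prefix of one word followed by a suffix of another.

**Theorem 4.4.** *For all sufficiently large $m$ the following holds. If $X$ carries a test family of order $m$ and $e\colon\Sigma^*\to X$ is a surjection with $|\Sigma|\le2^{2^m}$, then the preimage of some test is accepted by no NFA with fewer than $2^m$ states.*

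*Proof sketch.* Choose a word for each $x_y$ and cut it at every position. If all tests have small automata, the cuts fall into few classes. Within a class, the prefix essentially controls a fixed set $\Lambda$ of addresses, and the suffix controls the rest. The tests $L_\pi$ force $\Lambda$ to have a small boundary in the tree, so $|\Lambda|/N$ stays away from $1/3$. Along the word for a random $y$, however, $|\Lambda|/N$ climbs from nearly $0$ to nearly $1$ in very small steps. ∎

Our test families come from one nonassociative algebra.

**Example 4.5 (Cancellation).** The algebra $C_\pi$ consists of the endpoints of $\pi$, a neutral element $\mathsf{ok}$ and an absorbing element $\mathsf{fail}$. The product of two endpoints is $\mathsf{ok}$ if they are partners in $\pi$, and $\mathsf{fail}$ otherwise. We evaluate a leaf-labelled binary tree in $C_\pi$ by reading every label other than an endpoint as $\mathsf{ok}$. Let $t_y$ be the complete tree of depth $d$ whose leaf $j$ has label $j$ if $y_j=1$, and is blank otherwise.

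**Lemma 4.6.** *In a tree with value $\mathsf{ok}$, the label $j_i$ occurs if and only if $k_i$ does. If $y$ respects $\pi$, then $t_y$ has value $\mathsf{ok}$.*

## 5 Linearizing Monad-Recognizable Languages

**Theorem 5.1 (Trees).** *Let $\Gamma$ be a finite signature with an operation of arity at least two. Every encoding $e$ of $T_\Gamma I$ satisfies $N_e(n)\ge2^{\lfloor n/135\rfloor}$ for all sufficiently large $n$.*

*Proof sketch.* Write addresses as lists of position–bit pairs. A compressed trie then identifies all endpoints of $\pi$ with $O(m)$ states, and $C_\pi$ does the rest. ∎

**Theorem 5.2 (Cost functions).** *Let $|I|\ge3$. Every encoding $e$ of $T_SI$ satisfies $D_e(n)\ge2^{\Omega(n^{1/15})}$.*

*Proof sketch.* Nested stabilization simulates the nesting of subtrees with polynomial overhead. An arbitrary element of $T_SI$ then denotes a *set* of trees. We let $g_j$ ask whether some tree in the set contains $j$, and $L_\pi$ require that all of them evaluate to $\mathsf{ok}$. ∎

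Together with Example 3.2(1), these theorems give:

**Corollary 5.3.** *Under the hypotheses of Theorems 5.1 and 5.2, neither $T_\Gamma I$ nor $T_SI$ has a weak presentation over a finite alphabet.*

Deterministic tree automata can be learned directly in time polynomial in their size and in the size of the counterexamples [8]. By Theorem 5.1, a learner that goes through an encoding may need exponential time just to write down its DFA or NFA. This includes the residual automata learned by the semilattice instance of generalized $\mathsf L^*$.

Removing the second exponential from Theorem 3.3 would have an unexpected consequence.

**Theorem 5.4.** *Let $\Gamma$ be as in Theorem 5.1, and suppose that some encoding of $T_\Gamma I$ has $N_e(n)\le2^{2^{o(n)}}$. Then every problem in $\mathsf{EXPTIME}$ is decidable in polynomial space with random access to $2^{s^{o(1)}}$ bits of advice that depend only on the input length $s$.*

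Finally, Wilke algebras do have a weak presentation over a finite alphabet [16, Example 5.9]. No choice of finitely many transitions gives a full one.

**Theorem 5.5 (Wilke algebras).** *If $|I|\ge2$, the free Wilke algebra $(I^+,I^{\mathsf{up}})$ has no full presentation over a finite sorted alphabet.*

## 6 Conclusions and Future Work

Over finite alphabets, the set-based and ordered examples of [16] fall into three groups, provided there are enough generators and trees can branch. Semigroups have full presentations. Wilke algebras have weak presentations only. Trees and cost functions have neither, and no other encoding reduces them to DFAs of polynomial size.

Unconditionally, the optimal blow-up for trees remains between one and two exponentials. We have not optimized the exponent $1/15$ for cost functions. It would also be interesting to extend Theorem 4.4 to weighted automata, which our proof does not cover.

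## A Appendix: Proofs

### Proof of Theorem 3.3

It suffices to treat $T_\Gamma I$, since preimages under the canonical surjection $T_\Gamma I\to TI$ preserve $n$-recognizability.

Let $s\equiv_nt$ if all homomorphisms into algebras with at most $n$ elements agree on $s$ and $t$. Up to isomorphism there are $2^{n^{O(1)}}$ such homomorphisms, so $\equiv_n$ has index $B_n\le2^{2^{n^{O(1)}}}$. Enumerate the trees, and the classes of each $\equiv_n$.

Given a word $0^{i_1}1\cdots0^{i_h}10^i$, let $Z_0$ be the set of all trees. For $k=1,\dots,h$, let $Z_k$ be class number $i_k\bmod b$ among the $b$ classes of $\equiv_k$ inside $Z_{k-1}$. Map the word to the first tree of $Z_h$. Singletons are recognizable, so every tree is eventually alone in its class. Hence this map is onto.

To decide membership in an $n$-recognizable language, a DFA stores $k$, $Z_k$ and a counter modulo $b$, and stops updating when $k=n$. This takes at most $(n+1)B_n^2$ states. ∎

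### Proof of Theorem 4.4

Pull the test family back along $e$. We obtain words $w_y$, maps $g_j\colon\Sigma^*\to\{0,1\}$ and languages $L_\pi\subseteq\Sigma^*$ satisfying Definition 4.3. Assume that every test has an NFA with fewer than $2^m$ states, and let $\mathcal A_{j,c}$ be the one for $g_j^{-1}[c]$. Put
$$\varepsilon=2^{-10m},\qquad\eta=2^{-12m}.$$
All estimates below are for sufficiently large $m$.

Definition 4.3 requires $w_y$ to lie in at most $N+N^{2m}$ tests. By taking a shortest word accepted by their product automaton, we may assume $|w_y|<2^{m(N+N^{2m})}$. A *cut* is a triple $(y,u,v)$ with $uv=w_y$. The set $\Omega$ of all cuts satisfies $\ln|\Omega|\le N^{3m}$.

**Lemma A.1.** *For every nonempty $\Omega'\subseteq\Omega$ there are a set $F\subseteq\Omega'$, a set $\Lambda\subseteq J$ and sets $E_p\subseteq J$ for $p\in F$ such that:*

1. *$|F|\ge\frac12\exp(-\varepsilon N/64)\,|\Omega'|$, and $|E_p|\le\varepsilon N/8$ for all $p\in F$.*
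2. *$|\Lambda|/N$ is a sum of at most $3m$ numbers of the form $\pm2^{-i}$ with $i\in\mathbb Z$.*
3. *Let $p=(y,u,v)$ and $p'=(y',u',v')$ lie in $F$, and let $j\notin E_p\cup E_{p'}$ satisfy $y_j=1$ and $y'_j=0$. Then $g_j(uv')=1$ if and only if $j\in\Lambda$.*

*Proof.* **Step 1: a regular set of cuts.** For each state $q$ of $\mathcal A_{j,c}$, define two sets of cuts, called *features of $j$*:
$$\begin{aligned}
\alpha(j,c,q)&=\{(y,u,v): y_j=1,\ u\text{ leads from an initial state to }q\},\\
\beta(j,c,q)&=\{(y,u,v): y_j=0,\ v\text{ leads from }q\text{ to a final state}\}.
\end{aligned}$$
There are at most $2^{m+2}N$ features. For nonempty $G\subseteq\Omega$, let $f_G$ be the vector of their densities in $G$. Choose a nonempty $G\subseteq\Omega'$ maximizing
$$\|f_G\|_2^2+\eta^{-1}\ln|G|.$$
Comparison with $\Omega'$ gives $\ln(|\Omega'|/|G|)\le\eta2^{m+2}N\le\varepsilon N/64$.

Let $C\subseteq G$ have density $\rho\in(0,1)$, and put $C'=G\setminus C$. Since $f_G=\rho f_C+(1-\rho)f_{C'}$, maximality yields
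$$\begin{aligned}
\rho\|f_C-f_G\|_2^2&\le\rho\|f_C\|_2^2+(1-\rho)\|f_{C'}\|_2^2-\|f_G\|_2^2\\
&\le\eta^{-1}\Big(\rho\ln\tfrac1\rho+(1-\rho)\ln\tfrac1{1-\rho}\Big)
\le\eta^{-1}\rho\big(1+\ln\tfrac1\rho\big).
\end{aligned}$$
Call a feature *frequent* if its density in $G$ is at least $\eta$. We conclude:

$(*)$ If $C\subseteq G$ has density $\rho>0$, then at most $4\eta^{-3}(1+\ln\frac1\rho)$ frequent features have density below $\eta/2$ in $C$.

**Step 2: few disjoint paths.** Call $j$ *$c$-active* if $\alpha(j,c,q)$ and $\beta(j,c,q)$ are both frequent for some $q$. Let $Y$ be the top part of the binary tree, down to depth $11m$. We identify each leaf of $Y$ with the *block* of addresses below it. A block is *$c$-heavy* if it contains at least $2^{39m}$ addresses that are $c$-active.

We claim that $Y$ has no $m$ vertex-disjoint paths from $1$-heavy to $0$-heavy blocks. Suppose it has. For the $i$th path we will choose a $1$-active address $j_i$ in its first block and a $0$-active address $k_i$ in its last block. Each comes with two frequent features $\alpha,\beta$ witnessing its activity.

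We choose these $2m$ addresses one at a time, all distinct. After $r$ choices, there are $2^r$ ways of intersecting $G$ with one of the two features of each chosen address. We maintain the invariant that each such intersection has density at least $(\eta/2)^r$ in $G$. By $(*)$, the number of addresses unsuitable for the next choice is at most
$$2m+2^{2m}\cdot4\eta^{-3}\big(1+2m\ln(2/\eta)\big)<2^{39m}.$$
So the choice is always possible, and the chosen addresses form a pairing $\pi$.

For each $b\in\{0,1\}^m$, pick a cut $(y^b,u_b,v_b)$ that lies in the $\alpha$-features of $j_i$ and $k_i$ whenever $b_i=1$, and in their $\beta$-features whenever $b_i=0$. Then $y^b$ respects $\pi$, so $u_bv_b\in L_\pi$.

If $b_i=1$ and $b'_i=0$, both $\mathcal A_{j_i,1}$ and $\mathcal A_{k_i,0}$ accept $u_bv_{b'}$. Hence $u_bv_{b'}\notin L_\pi$ by Definition 4.3(3). We have found a fooling set of size $2^m$ for $L_\pi$, and this contradiction proves the claim.

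**Step 3: the set $\Lambda$.** By Menger's theorem, a set $S$ of fewer than $m$ vertices of $Y$ meets all paths from $1$-heavy to $0$-heavy blocks. Let $Z$ be the union of the components of $Y\setminus S$ that contain a $1$-heavy block. Let $\Lambda$ be the union of the blocks in $Z$.

Every edge leaving $Z$ ends in $S$, so there are at most $3(m-1)$ such edges. The indicator of $Z$ at a block equals its value at the root, plus a term $\pm1$ for each such edge above the block. Averaging over all blocks gives (2).

**Step 4: exceptions.** Let $B$ consist of the $0$-active addresses in $\Lambda$ and the $1$-active addresses outside $\Lambda$. No block in $Z$ is $0$-heavy, and no block outside $Z\cup S$ is $1$-heavy. Thus
$$|B|\le2^{11m}2^{39m}+m2^{-11m}N\le\varepsilon N/16.$$
Let $E_p$ consist of $B$ and all $j$ such that $p$ lies in an infrequent feature of $j$. On average over $p\in G$, the number of addresses of the second kind is at most $\eta2^{m+2}N\le\varepsilon N/64$. Hence $F=\{p\in G:|E_p|\le\varepsilon N/8\}$ contains at least half of $G$, which gives (1).

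For (3), put $c=g_j(uv')$. Let $q$ be the state reached after $u$ in an accepting run of $\mathcal A_{j,c}$ on $uv'$. Then $p\in\alpha(j,c,q)$ and $p'\in\beta(j,c,q)$. Both features are frequent because $j\notin E_p\cup E_{p'}$, so $j$ is $c$-active. Since $j\notin B$, we have $c=1$ exactly when $j\in\Lambda$. ∎

**Lemma A.2.** *A sum of at most $s$ numbers $\pm2^{-i}$ with $i\in\mathbb Z$ has distance greater than $8^{-s}/5$ from $1/3$.*

*Proof.* By merging or cancelling terms, make the exponents $i$ distinct. For some $a\in\{0,\dots,s\}$, none of them lies in $\{3a+1,3a+2,3a+3\}$. The terms with $i\le3a$ sum to an integer multiple of $8^{-a}$, which has distance at least $8^{-a}/3$ from $1/3$. The remaining terms contribute less than $8^{-a}/8$ in absolute value. ∎

We now finish the proof of the theorem. Apply Lemma A.1 repeatedly to the cuts not yet covered. This partitions $\Omega$ into
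$$R\le3N^{3m}\exp(\varepsilon N/64)$$
classes $F$, each with its set $\Lambda_F$. We consider three kinds of *events*, each with a *domain* $D\subseteq J$.

| Event | Occurs for $y$ if | Domain |
|---|---|---|
| start in $F$ | the cut of $w_y$ with empty prefix lies in $F$ | $\Lambda_F$ |
| end in $F$ | the cut of $w_y$ with empty suffix lies in $F$ | $J\setminus\Lambda_F$ |
| step $(F,a,F')$ | $(y,u,av)\in F$ and $(y,ua,v)\in F'$ for some $u,v$ | $\Lambda_{F'}\setminus\Lambda_F$ |

An address is *exceptional* for an occurrence if it lies in $E_p$ for one of the at most two cuts $p$ involved. There are at most $\varepsilon N/4$ such addresses.

Take two occurrences of one event, for $y$ and $y'$, and let $j\in D$ be exceptional for neither. We claim that $y_j=y'_j$. Otherwise we may assume $y_j=1$ and $y'_j=0$, and Lemma A.1(3) gives a contradiction in each case:

* For a start, it gives $g_j(w_{y'})=1$.
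* For an end, it gives $g_j(w_y)=0$.
* For a step, it gives $g_j(uav')=0$ when applied to $F$, and $g_j(uav')=1$ when applied to $F'$.

Thus each event determines a string in $\{0,1\}^D$ from which every $y$ admitting the event differs in at most $\varepsilon N/4$ places. If $|D|\ge\varepsilon N$, a random $y$ therefore admits the event with probability at most $\exp(-\varepsilon N/8)$. Since $\varepsilon N=2^{54m}$, the number of events is at most
$$3|\Sigma|R^2\le27\cdot2^{2^m}N^{6m}\exp(\varepsilon N/32)<\exp(\varepsilon N/8).$$
So some $y$ admits only events with $|D|<\varepsilon N$.

Follow the successive cuts of this $w_y$. The number $|\Lambda_F|/N$ starts below $\varepsilon$, ends above $1-\varepsilon$, and rises by less than $\varepsilon$ at each step. At some cut it is within $\varepsilon$ of $1/3$. As $\varepsilon<8^{-3m}/5$, this contradicts Lemmas A.1(2) and A.2. ∎

### Proof of Lemma 4.6

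A tree with value $\mathsf{ok}$ has no subtree with value $\mathsf{fail}$. Going up from a leaf labelled by an endpoint, the value stays the same until it is multiplied by its partner. A subtree whose value is that partner contains it as a label. This proves the first claim.

For the second, call an endpoint $j$ *pending* at a node $\nu$ if $y_j=1$, $j$ is below $\nu$, and its partner is not. At most one endpoint is pending at $\nu$, since its path passes through $\nu$. We show by induction that the value at $\nu$ is the pending endpoint, or $\mathsf{ok}$ if there is none.

This is clear at leaves, and when neither child has a pending endpoint. If both children have one, the two paths meet in $\nu$, so the endpoints are partners and cancel. If only one child has one, its partner is not below the other child, because $y$ respects $\pi$. It therefore remains pending. At the root nothing is pending. ∎

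### Proof of Theorem 5.1

We construct a test family of order $m\ge3$ whose tests are $135m$-recognizable. Theorem 4.4 with $m=\lfloor n/135\rfloor$ then gives the result.

Fix $a\in I$ and an operation $\gamma$ of arity at least two, and write $s\cdot t=\gamma(s,t,a,\dots,a)$. Define
$$\kappa_0=a,\qquad\kappa_{i+1}=\kappa_i\cdot a,\qquad\langle r,b\rangle=\kappa_{2r-1+b}\quad(1\le r\le d,\ b\in\{0,1\}).$$
A *list* is a tree $\langle r_l,b_l\rangle\cdot(\cdots(\langle r_1,b_1\rangle\cdot(a\cdot\kappa_1))\cdots)$ with $l\ge0$. It *fits* an address $j$ if bit $r_i$ of $j$ is $b_i$ for all $i$. Let $\ell_j$ be the list fitting $j$ with $l=d$ and $r_i=i$.

Obtain $x_y$ from $t_y$ by replacing each label $j$ by $a\cdot\ell_j$ and each blank by $a\cdot\kappa_2$. Put $g_j(t)=1$ if $t$ has a subtree $a\cdot\ell$ with $\ell$ a list fitting $j$. Then $g_j(x_y)=y_j$. An automaton computes $g_j$ with $2d+4$ states: one for each of $\kappa_0,\dots,\kappa_{2d}$, one for lists fitting $j$, one for success, and one for everything else.

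Given $\pi$, let $P$ be its set of endpoints. Let $\mathcal C$ consist of $\emptyset$ and the sets $P\cap z\{0,1\}^*$ for $z\in\{0,1\}^*$. Any two of these sets are nested or disjoint, so $|\mathcal C|\le4m$.

The automaton for $L_\pi$ has as states $\kappa_0,\dots,\kappa_{2d}$, the symbols $[C]$ for $C\in\mathcal C$, and the elements of $C_\pi$. These are at most $134m+3$ states. It sends $a$ to $\kappa_0$, multiplies elements of $C_\pi$ as in Example 4.5, and has the further transitions
$$\kappa_i\cdot\kappa_0\to\kappa_{i+1}\ \ (i<2d),\qquad\kappa_0\cdot\kappa_1\to[P],\qquad\kappa_0\cdot\kappa_2\to\mathsf{ok},$$
$$\langle r,b\rangle\cdot[C]\to[C']\quad\text{if }C'=\{j\in C:\text{bit }r\text{ of }j\text{ is }b\}\in\mathcal C,$$
$$\kappa_0\cdot[\emptyset]\to\mathsf{ok},\qquad\kappa_0\cdot[\{j\}]\to j.$$
All other transitions lead to $\mathsf{fail}$, and $\mathsf{ok}$ is the only final state.

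Reading $\ell_j$ never leaves $\mathcal C$, since the positions come in order. Hence $x_y$ has the same value as $t_y$, and Lemma 4.6 gives Definition 4.3(2).

Conversely, a tree reaching $[C]$ is a list, and $C$ is the set of endpoints that it fits. An accepted tree is therefore a product of pieces $a\cdot\kappa_2$ and $a\cdot\ell$, where each list $\ell$ fits at most one endpoint. It has no other subtrees of the form $a\cdot\ell$. A piece $a\cdot\ell$ has the endpoint $j$ as its value exactly when $\ell$ fits $j$. Now Lemma 4.6 gives Definition 4.3(3). ∎

### Proof of Theorem 5.2

We use a Rees matrix construction for stabilization monoids.

**Lemma A.3.** *Let $M$ and $K$ be stabilization monoids and $U$ a finite ordered monoid. Let $\varphi\colon M\to U$ be a monotone monoid morphism and $P\colon U\to K$ a monotone map. Order $M[\varphi,P]=M+(U\times K\times U)$ componentwise within each summand, and extend the operations of $M$ by*
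$$x(l,k,r)=(\varphi(x)l,k,r),\qquad(l,k,r)x=(l,k,r\varphi(x)),$$
$$(l,k,r)(l',k',r')=(l,\,kP(rl')k',\,r'),\qquad(l,k,r)^\sharp=(l,\,(kP(rl))^\sharp k,\,r).$$
*Then $M[\varphi,P]$ is a stabilization monoid.*

*Proof.* The product is clearly associative and monotone. A triple $(l,k,r)$ is idempotent exactly when $kpk=k$, where $p=P(rl)$. In that case $h=kp$ is idempotent, and the axioms give $hh^\sharp=h^\sharp h=h^\sharp$.

It follows that $(l,h^\sharp k,r)$ is idempotent and fixed by $\sharp$. It lies below $(l,k,r)$ because $h^\sharp k\le hk=k$. Monotonicity of $\sharp$ is inherited from $K$ and $P$.

Now let $st$ and $ts$ be idempotent. If $s=(l,k,r)$ and $t=(l',k',r')$, put $p=P(rl')$ and $p'=P(r'l)$. The last axiom in $K$, applied to $kp$ and $k'p'$, gives
$$s(ts)^\sharp t=(l,\,kp(k'p'kp)^\sharp k'p'\,kpk',\,r')=(l,\,(kpk'p')^\sharp kpk',\,r')=(st)^\sharp.$$
If one of $s,t$ is $x\in M$ and the other is $(l,k,r)$, put $h=kP(r\varphi(x)l)$. Then both sides have the outer entries of $st$ and the middle entry $h^\sharp k$. ∎

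Choose distinct letters $a,b,c\in I$. Let $H$ be the monoid $\{a,b\}^*$ with all words longer than $d$ collapsed to a zero. With the discrete order and $x^\sharp=x$, it is a stabilization monoid. We use its elements as leaf labels, identifying $J$ with $\{a,b\}^d$ and the blank with the identity $1$.

A *value algebra* is a finite join-semilattice $(A,\sqsubseteq)$ with least element $\bot$, a monotone binary operation $f$, and elements $\lambda(x)$ for $x\in H$. It assigns to leaf-labelled binary trees the values
$$\|x\|=f(\lambda(x),\lambda(1)),\qquad\|(t_0,t_1)\|=f(\|t_0\|,\|t_1\|).$$

**Step 1: simulating trees.** Let $V=A\times A\times\mathcal P\{0,1\}$ and $K=\{(o,v)\in V^2:v\sqsubseteq o\}$. Both are monoids under join, ordered by the *reverse* of $\sqsubseteq$. With $(o,v)^\sharp=(o,o)$, the monoid $K$ is a stabilization monoid. Informally, $o$ records what occurs and $v$ what occurs unboundedly often.

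Define a monotone map $P\colon V\to K$ by
$$P(a_0,a_1,S)=((b_0,b_1,\emptyset),\bot),\qquad b_s=\begin{cases}f(a_0,a_1)&\text{if }s\in S,\\ \bot&\text{otherwise.}\end{cases}$$
Put $M_0=K$ and $\varphi_0(o,v)=v$. For $i=1,\dots,d$, put $M_i=M_{i-1}[\varphi_{i-1},P]$. Let $\varphi_i$ send $M_{i-1}$ to $\bot$ and each new triple $(l,(o,v),r)$ to $v$. This is a monotone monoid morphism, because the second component of $P$ is always $\bot$. Note that $x^2=x^3$ holds in $M_d$.

For $x\in H$ and $s\in\{0,1\}$, write $v_x=(\lambda(x),\lambda(1),\emptyset)$ and $z_s=(\bot,\bot,\{s\})$. Define
$$\mathrm{leaf}(x)=(v_x,v_x),\qquad\sigma_{0,s}=(z_s,z_s),\qquad\sigma_{i,s}=(\bot,(z_s,z_s),\bot)\in M_i\setminus M_{i-1}.$$
To a complete tree $t$ of height $i\le d$ and a side $s$ we assign a term $[t]_s$ in these elements:
$$[x]_s=\mathrm{leaf}(x)\,\sigma_{0,s},\qquad[(t_0,t_1)]_s=\big(\sigma_{i,s}\,[t_0]_0\,\sigma_{i,s}\,[t_1]_1\big)^\sharp.$$
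We claim that $\varphi_i([t]_s)=(a_0,a_1,\{s\})$ with $f(a_0,a_1)=\|t\|$. This is clear for leaves. In the inductive step, the square of the product in parentheses has $o$-component $(\|t_0\|,\|t_1\|,\{s\})$, and $\sharp$ copies this into the $v$-component.

**Step 2: three letters.** Reserve $2(d+1)$ nonempty words of length less than $d$ as names for the $\sigma_{i,s}$. Let $P'\colon H\to M_d$ send these names to the elements they name, and every other $x$ to $\mathrm{leaf}(x)$. Put $M_A=H[\mathrm{id},P']$. Interpret $a$ and $b$ in $H$, the letter $c$ as $(1,1,1)$, and any other letter as $1$. This defines a homomorphism $T_SI\to M_A$.

Define $\mathrm{out}\colon M_A\to A$ to be $\bot$ on $H$, and $f(a_0,a_1)$ on a triple $(l,k,r)$ with $\varphi_d(k)=(a_0,a_1,S)$. This map reverses the order. Write $\mathrm{out}_A\colon T_SI\to A$ for the composite.

In the term $[t_y]_0$, replace each generator $P'(x)$ by the word $xc$, and put $c$ in front. Call the resulting element $x_y\in T_SI$. It does not depend on $A$.

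By induction, the translation of a term with value $z\in M_d$ evaluates to a triple $(l,k,1)$ with $P'(l)k=z$. For $\sharp$, this uses $p(kp)^\sharp k=(pk)^\sharp$ with $p=P'(l)$. The leading $c$ turns this triple into $(1,z,1)$. Hence
$$\mathrm{out}_A(x_y)=\|t_y\|.\tag{1}$$

**Step 3: arbitrary elements.** For each $z\in T_SI$ there is an expression $\tau_z$ in $\bot$, $\vee$, $f$ and the $\lambda(x)$ whose value in *every* value algebra $A$ is $\mathrm{out}_A(z)$.

To see this, fix a term for $z$ and note that $x^\omega=x^{d+1}$ in every $M_A$. Now use induction on the term. The summands in which its value lies, its $H$-entries and its $\mathcal P\{0,1\}$-entries are independent of $A$. By the formulas above, each of its $A$-entries is given by a fixed expression.

The expression $\tau_z$ denotes a finite set $\mathcal T_z$ of trees: read $\bot$ as $\emptyset$, $\vee$ as union, $\lambda(x)$ as $\{x\}$, and $f$ as elementwise pairing.

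**Step 4: the tests.** For $j\in J$, let $A_j=\mathcal P\{0,1\}$ with $f$ given by elementwise disjunction. Put $\lambda(j)=\{1\}$, and $\lambda(x)=\{0\}$ for $x\neq j$. Let $g_j(z)=1$ if $1\in\mathrm{out}_{A_j}(z)$. Equivalently, some tree in $\mathcal T_z$ has a leaf $j$. By (1), $g_j(x_y)=y_j$.

For a pairing $\pi$, let $A_\pi=C_\pi+\{\bot\}$, with least element $\bot$, greatest element $\mathsf{fail}$, and all other elements incomparable. Let $f$ extend the product of $C_\pi$ by returning $\bot$ whenever an argument is $\bot$. Let $\lambda$ fix the endpoints and send all other labels to $\mathsf{ok}$. Define
$$L_\pi=\{z:\mathrm{out}_{A_\pi}(z)\sqsubseteq\mathsf{ok}\}.$$
Equation (1) and Lemma 4.6 give Definition 4.3(2).

By induction, an expression has value $\bot$ in $A_\pi$ exactly when it denotes no tree. Likewise, if it has a value $q\notin\{\bot,\mathsf{fail}\}$, then all trees it denotes evaluate to $q$ in $C_\pi$. So for $z\in L_\pi$, every tree in $\mathcal T_z$ evaluates to $\mathsf{ok}$, and Lemma 4.6 gives Definition 4.3(3).

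**Step 5: size.** The sets $g_j^{-1}[0]$ and $L_\pi$ are recognized by up-sets. In both cases $|A|=O(m)$, so $|M_d|\le(d+1)|V|^4=O(m^9)$.

The map $P'$ is constant outside $O(m)$ words, namely the names and the relevant addresses. Collapse to zero all elements of $H$ that are not factors of one of these words. This gives a quotient $H'$ of size $O(m^3)$ through which $P'$ factors. The induced map $M_A\to H'[\mathrm{id},P']$ is a homomorphism that preserves $\mathrm{out}$. Hence $g_j^{-1}[0]$ and $L_\pi$ are $O(m^{15})$-recognizable.

A DFA for the preimage of $g_j^{-1}[0]$ gives one of the same size for the preimage of $g_j^{-1}[1]$. Theorem 4.4 now yields $D_e(Cm^{15})\ge2^m$ for some constant $C$ and all large $m$. ∎

### Proof of Theorem 5.4

We adapt the usual hardness proof for intersections of tree automata [13] so that each automaton has logarithmic size.

By [4], a problem in $\mathsf{EXPTIME}$ is accepted by an alternating machine that stays within cells $1,\dots,p$, where $p=s^{O(1)}$. We may assume that an instruction specifies the current state, the symbols read and written, a move $\delta\in\{-1,0,1\}$, and at most two successor states, all of which must accept. An input is accepted if and only if it has a finite computation tree.

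A *candidate* is a finite tree whose nodes carry an instruction and a binary numeral for the head position. Its root must have the initial state and numeral $1$, and the children of each node must have the prescribed successor states. For a cell $i$ and a tape symbol $\sigma$, let $L_{i,\sigma}$ be the set of candidates in which every node with numeral $i$ satisfies two conditions:

* its children have numeral $i+\delta$;
* it reads the symbol written by its nearest proper ancestor with numeral $i$, or $\sigma$ if there is none.

The initial tape $\sigma_1\cdots\sigma_p$ is accepted exactly when $\bigcap_iL_{i,\sigma_i}\neq\emptyset$.

Write candidates as $\Gamma$-trees, using finitely many of the trees $\kappa_r$ as tags and writing numerals as lists of digits. An automaton for $L_{i,\sigma}$ classifies each numeral as $1$, $i-1$, $i$, $i+1$ or other, using $O(\log p)$ states. Above the numerals it needs constantly many states. They record the instruction and numeral class at the current root, and the set of symbols read by the topmost nodes with numeral $i$.

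By hypothesis, each $e^{-1}[L_{i,\sigma}]$ thus has an NFA with $2^{s^{o(1)}}$ states. These $O(p)$ automata form the advice. Since $e$ is onto, the input is accepted exactly when the $p$ relevant NFAs accept a common word. This can be checked by guessing the word letter by letter and storing one state of each automaton. Savitch's theorem removes the nondeterminism. ∎

### Proof of Theorem 5.5

Let $\Delta$ be a finite family of maps between the sorts that preserves all congruences of finite index. We construct an equivalence relation that contains such a congruence and is preserved by $\Delta$, but is not a congruence.

Take distinct $a,b\in I$. For $i\ge1$ put $v_i=a^ib$ and $L_i=I^*v_i^\omega$. These languages are pairwise disjoint and $\omega$-regular. Let $\theta_i$ be the syntactic congruence of $L_i$, which has finite index. Let $Z_i^\omega=I^{\mathsf{up}}\setminus L_i$, and let $Z_i^+$ be the set of nonempty finite words that are not factors of $v_i^\omega$.

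Membership in $L_i$ depends only on the tail of a word. Hence $Z_i^\omega$ is a $\theta_i$-class, and all words in $Z_i^+$ are $\theta_i$-equivalent.

If $w$ is a nonempty factor of $v_i^\omega$, choose a word $x$ containing $b$ with $(wx)^\omega\in L_i$. For any $w'$ equivalent to $w$, the word $xw'$ is then a factor of $v_i^\omega$. So $w'$ is a factor, and it has the same first letter as $w$, because $x$ determines the next letter. In particular, $Z_i^+$ is also a $\theta_i$-class.

Let $\psi$ be the congruence of having the same first letter. Define $\equiv_i$ to have the classes $Z_i^+$ and $Z_i^\omega$, and to agree with $\theta_i\cap\psi$ elsewhere. Then
$$\theta_i\cap\psi\ \subseteq\ {\equiv_i}\ \subseteq\ \theta_i,$$
and $\equiv_i$ coincides with $\theta_i$ on $I^+$. It is not a congruence, since $abb\equiv_ibb$ but $abb\,v_i^\omega\not\equiv_ibb\,v_i^\omega$.

Each $\delta\in\Delta$ preserves $\theta_i$ and $\theta_i\cap\psi$. If its codomain is $I^+$, it therefore preserves $\equiv_i$. If its codomain is $I^{\mathsf{up}}$ and its domain has sort $s$, it preserves $\equiv_i$ unless $\delta[Z_i^s]\subseteq L_i$. This happens for at most one $i$, because every $Z_i^+$ contains $bb$ and every $Z_i^\omega$ contains $b^\omega$. As $\Delta$ is finite, some $\equiv_i$ is preserved by all of its maps. ∎
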